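# Sample Size versus Interval Precision: Sharp Minimax-Regret Bounds for Budgeted Treatment Choice

Claude

*Autonomous unpublished manuscript*

JEL classification: C44, C21, C83.

## Abstract

Consider a decision maker who chooses between two treatments with outcomes in $[0,1]$ and sees only intervals containing the sampled outcomes. Pavlov (2026) studies minimax regret for given sample sizes and width bounds, and asks how the two should be traded off when both are costly. We answer this question when a subject's interval can be narrowed progressively, at a known cumulative cost $c_t(h)$ for width $h$ in arm $t$, under a hard budget $B$. Let

$$H=\sum_{t=0}^1\int_0^1\min\Big\{1,\sqrt{c_t(h)/B}\Big\}\,dh .$$

At every budget, minimax regret over all adaptive designs and treatment rules lies between $H/16$ and $H/4$, and neither constant can be improved. When a Lyapunov-type ratio vanishes, we find the exact first-order value and an explicit nonadaptive design that attains it. In particular, if both $\sqrt{c_t}$ are integrable, minimax regret is asymptotic to $(\kappa/2)B^{-1/2}\sum_t\int_0^1\sqrt{c_t}$, where $\kappa\approx0.17$. The gain comes from measuring some subjects repeatedly: under power costs, every design with one report per subject is worse by a polynomial factor. The bounds and the first-order formula extend to intervals that hold simultaneously with a given probability of at least one half.

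## Introduction

The precision of an outcome measurement is often a choice. A survey can stop at a broad income bracket, ask follow-up questions, or verify the answer against records. A laboratory can screen a specimen and then run more expensive assays on it. Money spent on narrowing one subject's interval cannot be spent on recruiting another subject.

Pavlov (2026) studies treatment choice once these decisions have been made. With widths bounded by $h_0$ and $h_1$, minimax regret is at least $(h_0+h_1)/4$, however large the sample. His conclusion proposes two further problems: making precision and sample size costly, and letting the intervals miss the outcome with some probability. This paper addresses the first and then carries the answer over to the second.

We keep his assumptions of two treatments, bounded outcomes and independent sampling. Nature may still position the intervals in any way, including ways that depend on the outcome. The decision maker has a hard budget. She chooses sequentially how many subjects to recruit, how to assign them, and how far to narrow each interval.

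The obvious approach is to pick the width that balances identification error against sampling error. We first show that this is optimal up to a constant factor if each subject gives one report. It can be far from optimal when subjects can be measured again. The decision maker should then use many widths at once, and learn from each subject only how the interval moved at its last narrowing. The main results are as follows.

1. At every budget, minimax regret lies between $H/16$ and $H/4$, where $H$ is the *effective width* displayed in the abstract. Both constants are attained (Theorem 3.4).
2. When a ratio measuring the influence of individual subjects vanishes, we determine minimax regret with its exact constant. Adaptive designs then have no first-order advantage (Theorem 3.5).
3. Regret is of order $B^{-1/2}$ if and only if both $\sqrt{c_t}$ are integrable. In that case the interval technology is asymptotically worth as much as exact measurement at the unit prices $(\int_0^1\sqrt{c_t})^2$, even if exact measurement is impossible (Corollary 3.6).

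The lower bounds rest on states in which the information obtained from a subject is bounded by a fixed multiple of the money spent on that subject, along every sample path. No allocation of the budget can then extract more than a fixed amount of information.

## Related literature

The minimax regret approach to statistical treatment choice is due to Manski (2004). Stoye (2009) obtains exact finite-sample rules for observed outcomes, Stoye (2007) for missing outcomes, and Pavlov (2026) for interval reports. Stoye (2012), Yata (2023), and Montiel Olea, Qiu, and Stoye (2026a) solve Gaussian problems with partial identification. Montiel Olea, Qiu, and Stoye (2026b) derive such problems as local limits. These papers take the quality of the data as given. We use the Bernoulli coarsening employed by Stoye (2009), the noise-added threshold rule of Stoye (2012), and a nested version of Pavlov's canonical enlargement.

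Dominitz and Manski (2017) formulate the choice between more data and better data as a statistical decision problem, in which a budget is divided among sampling processes. Opocher (2026) uses regret bounds to choose a sample size and a common precision for a proxy covariate. Multi-fidelity bandit models also offer observations of different cost and bias (Kandasamy et al., 2016; Poiani et al., 2024). Their observations are separate draws, as in our one-report benchmark.

Correcting cheap measurements with a more precise subsample goes back to Neyman (1938). Multilevel Monte Carlo applies the idea at many levels (Heinrich, 1998; Giles, 2008; Rhee and Glynn, 2015). Our telescoping statistic and square-root allocation come from that literature, and the three rates in Section 4 are familiar there as upper bounds. Lower bounds are known for other formulations, such as quadrature of Lipschitz functionals (Creutzig et al., 2009) and a class of unbiased multilevel estimators (Kahalé, 2021). Our contribution is optimality among all adaptive procedures in the interval model, for general cost schedules and with sharp constants. The least favorable states use a discrete version of a known martingale with deterministic absolute value (Protter and Sharpe, 1979; Émery, 1989).

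## 1 Formulation

A subject in arm $t\in\{0,1\}$ has an outcome $Y$ and a *record* of intervals $Z(h)=[L(h),U(h)]$ satisfying

$$Y\in Z(h)\subseteq Z(h')\subseteq Z(1)=[0,1],\qquad U(h)-L(h)\le h,\qquad 0\le h\le h'\le1. \tag{1.1}$$

A state $s$ specifies the joint law of the outcome and the record in each arm, subject only to (1.1). Subjects are independent, and identically distributed within an arm. Because the record belongs to the subject, a coarse report does not depend on whether a finer one will later be requested.

Measuring a subject to width $h$ reveals $Z(h')$ for all $h'\ge h$ and costs $c_t(h)$ in total. Throughout, the known schedule $c_t:[0,1]\to[0,\infty]$ is nonincreasing and right-continuous, with $c_t(1)=0$ and $c_t(h)\ge\underline c>0$ for $h<1$. The constant $\underline c$ represents recruitment, and an infinite cost marks an unavailable width. A finite sequence of increasingly precise instruments gives a step function. In that case nesting is obtained by intersecting successive reports.

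A *procedure* $\delta$ takes finitely many steps. At each step it selects an arm, a new or previously measured subject of that arm, and a width below one. It then chooses a treatment. All choices may depend measurably on earlier observations and on independent randomization. If subject $i$ belongs to arm $t_i$ and is finally measured to width $h_i$, we require on every path that

$$\sum_i c_{t_i}(h_i)\le B. \tag{1.2}$$

Let $\Delta(s)=\mu_1(s)-\mu_0(s)$ be the difference of mean outcomes, and let $\pi_\delta(s)$ be the probability of choosing treatment 1. Regret and minimax regret are

$$R(\delta,s)=[\Delta(s)]_+(1-\pi_\delta(s))+[-\Delta(s)]_+\pi_\delta(s),\qquad V(B)=\inf_\delta\sup_sR(\delta,s). \tag{1.3}$$

Write $g_t(h)=\sqrt{c_t(h)/B}$, and let $\underline h_t=\min\{h:c_t(h)\le B\}$ be the narrowest affordable width. Define

$$k=\frac{\underline h_0+\underline h_1}2,\qquad \sigma=\frac12\sum_t\int_{\underline h_t}^1g_t(h)\,dh,\qquad H=2(k+\sigma). \tag{1.4}$$

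This $H$ is the effective width. The terms $k$ and $\sigma$ will measure identification error and sampling error, respectively. We write $\Phi$ for the standard normal distribution function and $[x]_0^1$ for the truncation of $x$ to $[0,1]$.

## 2 One report per subject

We begin with a benchmark in which each subject is approached once and reveals only the requested interval $Z(h)$, at cost $c_t(h)$. Widths may still differ across subjects and be chosen adaptively. Denote the resulting minimax regret by $V^{\rm one}(B)$.

**Theorem 2.1** (One report per subject). *Let $J=\min\{h\in[0,1]:\max_tc_t(h)\le Bh^2\}$. Then*

$$J/101\le V^{\rm one}(B)\le J. \tag{2.1}$$

*The upper bound is achieved by a design that uses the single width $J$.*

At width $J$ the identification error matches the sampling error of the affordable sample. Mixing widths across subjects improves on this balance by at most a constant factor.

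## 3 Repeated reports

We now return to the model of Section 1. We construct a class of designs and a family of unfavorable states, and then show that they match.

### 3.1 Ladder designs

Pavlov (2026) enlarges each report to an interval of maximal width. We need to do this at all widths together while preserving the nesting.

**Lemma 3.1** (Nested enlargement). *Let $M(w)=w/2+\sup_{w\le h\le1}\{U(h)-h\}$. Then $M(1)=1/2$ and, for $0\le w\le w'\le1$,*

$$Z(w)\subseteq\Big[M(w)-\frac w2,\ M(w)+\frac w2\Big]\subseteq[0,1],\qquad |M(w)-M(w')|\le\frac{w'-w}2. \tag{3.1}$$

Next we sort the widths of both arms by cost. Let $\nu_t(u)$ be the Lebesgue measure of $\{h:g_t(h)>u\}$, put $\nu=\nu_0+\nu_1$, and define

$$G(x)=\min\{u\in[0,\infty]:\nu(u)\le x\},\qquad x\in[0,2].$$

This is the nonincreasing rearrangement of $g_0$ and $g_1$ taken together, so $H=\int_0^2\min\{1,G\}$. Appendix A.2 constructs nondecreasing functions $w_0,w_1:[0,2]\to[0,1]$ with

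$$w_0(x)+w_1(x)=x,\qquad g_t(w_t(x))\le G(x). \tag{3.2}$$

When the two cost schedules coincide, $w_t(x)=x/2$.

A *ladder* is a sequence $0\le x_0<\dots<x_n=2$. Rung $i$ has length $\ell_i=x_i-x_{i-1}$, of which $d_{t,i}=w_t(x_i)-w_t(x_{i-1})$ belongs to arm $t$. A subject placed on rung $i$ is assigned to arm $t$ with probability $d_{t,i}/\ell_i$ and measured to width $w_t(x_{i-1})$. The decision maker then draws a *vote* $\xi_i\in\{-1,1\}$ with conditional mean

$$(2t-1)\,\frac{M(w_t(x_{i-1}))-M(w_t(x_i))}{d_{t,i}/2}. \tag{3.3}$$

By (3.1), this number lies in $[-1,1]$.

**Lemma 3.2** (Ladder statistic). *Place one subject on each rung and let $T=\frac12\sum_i\ell_i\xi_i$. The cost is at most $B\sum_{i=0}^{n-1}G(x_i)^2$, and in every state*

$$|\mathbb ET-\Delta|\le\frac{x_0}2,\qquad \operatorname{Var}T\le\frac14\sum_i\ell_i^2. \tag{3.4}$$

### 3.2 Least favorable states

Fix $a>0$, $\tau\in(0,1/2]$ and an integer $m\ge1$. Define the nonincreasing functions

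$$\gamma_t(h)=\begin{cases}1,&h<\underline h_t,\\ \min\{\tau,ag_t(h)\},&h\ge\underline h_t.\end{cases}$$

For $j=1,\dots,m$, let $b_{t,j}$ be the infimum of $\gamma_t$ on $I_j=[1-j/m,\,1-(j-1)/m)$. Then $0<b_{t,1}\le\dots\le b_{t,m}\le1$.

Each subject in arm $t$ carries signs $D_1,\dots,D_m\in\{-1,1\}$ and has outcome

$$Y=\frac12+\frac{2t-1}{2m}\sum_{l=1}^mD_l .$$

For $h\in I_j$, the report $Z(h)$ has width $1-j/m$ and midpoint $\frac12+\frac{2t-1}{2m}\sum_{l\le j}D_l$. These reports satisfy (1.1), and measuring to a width in $I_j$ reveals exactly $D_1,\dots,D_j$.

In the state $s_0$ the signs form a Markov chain, with $D_1$ fair and

$$\mathbb E_0[D_{j+1}\mid D_j]=\frac{b_{t,j}}{b_{t,j+1}}D_j. \tag{3.5}$$

Thus $b_{t,j}D_j$ is a martingale whose absolute value is not random. For $|\theta|\le1$, the state $s_\theta$ gives each subject's signs the density $1+\theta b_{t,m}D_m$ relative to their law under $s_0$.

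**Lemma 3.3** (Information is bounded by expenditure). *The states $s_\theta$ have the following properties.*

*(i) $\Delta(s_\theta)=\theta\Delta_m$, where $\Delta_m\to\Delta_*:=\frac12\sum_t\int_0^1\gamma_t$ as $m\to\infty$.*

*(ii) For every procedure, the likelihood ratio of the observations under $s_\theta$ against $s_0$ has the form*

$$\Lambda_\theta=\prod_i(1+\theta S_i),\qquad\text{where }|S_i|\le\tau\text{ and }\sum_iS_i^2\le a^2\text{ on every path}. \tag{3.6}$$

*(iii) If $a\le1$, the probability $p$ of choosing the inferior treatment, averaged over $s_1$ and $s_{-1}$, satisfies*

$$p\ge\frac{1-a}2\qquad\text{and}\qquad p\ge\Phi(-a)-2\tau^{1/3}. \tag{3.7}$$

### 3.3 Minimax regret at every budget

Choose $u\in(0,1]$ such that the average of $\min\{1,G\}$ over $[0,uH]$ equals $u$. Define a ladder by

$$x_0=uH,\qquad x_1=\min\big\{2,\ x_0+H\sqrt{1-u^2}\big\},\qquad x_{i+1}=\min\{2,\ x_i+HG(x_i)\}\quad(i\ge1), \tag{3.8}$$

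stopping as soon as 2 is reached. The proof shows that $u$ exists and that the ladder is finite.

**Theorem 3.4** (Finite-budget bounds). *For all cost schedules as in Section 1 and every $B>0$,*

$$\boxed{\frac H{16}\le V(B)\le\frac H4.} \tag{3.9}$$

*The ladder (3.8) respects the budget, and choosing treatment 1 with probability*

$$\Big[\frac12+\frac TH\Big]_0^1 \tag{3.10}$$

*gives maximal regret at most $H/4$. Each inequality in (3.9) is an equality for some cost schedule.*

**Comments.**

1. Spending the whole budget at width $h$ buys $B/c_t(h)$ subjects, with sampling error of order $g_t(h)$. Minimax regret is therefore comparable to the *average* sampling error over all widths, each capped at one. A very expensive final stage of measurement matters little if it removes only a short piece of the interval.
2. Rule (3.10) has the form of Pavlov's wide-interval rule, with the effective width in place of $h_0+h_1$. If widths below $h_t$ are unavailable and width $h_t$ has finite cost, then $H\to h_0+h_1$ as $B\to\infty$.
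3. The schedules need not be smooth, convex or equal across arms.

### 3.4 The exact first-order value

Define

$$\Psi(k,\sigma)=\max_{a\ge0}\,(k+a\sigma)\Phi(-a),\qquad \kappa=\Psi(0,1)\approx0.17,\qquad \rho=\frac1H\sum_t\int_{\underline h_t}^1g_t(h)^2\,dh. \tag{3.11}$$

The function $\Psi$ is familiar from the Gaussian problem with standard deviation $\sigma$ and bias bound $k$ (Stoye, 2012). The ratio $\rho\in[0,1]$ acts as a Lyapunov ratio. It is small when little of the effective width comes from affordable measurements that use a sizable share of the budget.

**Theorem 3.5** (First-order minimax regret). *There is an absolute constant $C$ such that, for all cost schedules as in Section 1 and every $B>0$,*

$$\boxed{|V(B)-\Psi(k,\sigma)|\le C\rho^{1/4}H.} \tag{3.12}$$

*Maximal regret at most $\Psi(k,\sigma)+C\rho^{1/4}H$ is achieved by a procedure that fixes all assignments and widths before seeing any report. Consequently, $V(B)/\Psi(k,\sigma)\to1$ along every sequence of budgets and schedules with $\rho\to0$.*

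When $\varepsilon=\rho^{1/4}\in(0,1/4]$, the procedure is as follows.

1. Put $\lambda=2\sigma/(1-2\varepsilon)$ and form the ladder
$$x_0=\nu(\varepsilon^{3/2}),\qquad x_{i+1}=\min\{2,\ x_i+\lambda G(x_i)\}. \tag{3.13}$$
2. Draw independent Poisson numbers $N_i$ with mean one. If $\sum_iN_iG(x_{i-1})^2>1$, use the procedure of Theorem 3.4 instead.
3. Otherwise, place $N_i$ subjects on rung $i$. Let $\eta_i$ be the sum of their votes, and set $T=\frac12\sum_i\ell_i\eta_i$.
4. Add independent centered normal noise of variance $\omega^2-\frac14\sum_i\ell_i^2$, where $\omega=\max\{\lambda/2,\ x_0/\sqrt{2\pi}\}$. Choose treatment 1 if the result is positive.

The Poisson numbers make the variance of $T$ the same in every state. This allows the noise to be calibrated without estimating anything.

**Corollary 3.6** (Equivalent unit prices). *Fix the cost schedules. If $\int_0^1\sqrt{c_t}<\infty$ for both arms, then*

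$$\boxed{\lim_{B\to\infty}\sqrt B\,V(B)=\frac\kappa2\sum_t\int_0^1\sqrt{c_t(h)}\,dh.} \tag{3.14}$$

*Otherwise $\sqrt B\,V(B)\to\infty$.*

**Comments.**

1. Exact measurement at unit prices $\bar c_t$ corresponds to constant schedules. Hence $\bar c_t=(\int_0^1\sqrt{c_t})^2$ gives the same limit as the interval technology.
2. The rungs in (3.13) have length proportional to the square root of cost. Approximately, the number of subjects whose measurement stops near $h$ is therefore proportional to $dh/\sqrt{c_t(h)}$, and the expenditure on them to $\sqrt{c_t(h)}\,dh$.
3. Suppose each arm has a single instrument, with width $h_t$ and price $\bar c_t\le B$. Then $k=(h_0+h_1)/2$ and $\sigma=\sum_t(1-h_t)\sqrt{\bar c_t}/(2\sqrt B)$. Since $\Psi(k,\sigma)=k/2$ for $k\ge\sigma\sqrt{\pi/2}$, we recover Pavlov's limit $(h_0+h_1)/4$. The theorem also covers widths that shrink as the budget grows.

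### 3.5 Noncoverage, separate billing and estimation

First suppose that the record is a simultaneous confidence band. It remains nested and satisfies the width bounds, but we require only that

$$\mathbb P\big(Y\in Z(h)\text{ for all }h\big)\ge1-\alpha_t\quad\text{in arm }t,$$

where $\alpha_t\in[0,1/2]$ is known and $Y\in[0,1]$ as before.

**Theorem 3.7** (Noncoverage). *Let $\bar\alpha=\sum_t\alpha_t(1-\underline h_t)$. In this model (3.9) and (3.12) hold with $k$ replaced by $k+\bar\alpha$ and $H$ replaced by $H+2\bar\alpha$, including in the definition of $\rho$.*

Next restore full coverage but drop the nesting requirement. Suppose that a request for width $h$ reveals only $Z(h)$ and is billed the full price $c_t(h)$, and that several requests may concern one subject. Denote minimax regret by $V^{\rm sep}(B)$.

**Proposition 3.8** (Separate billing). *For every $B>0$, we have $V(B)\le V^{\rm sep}(B)\le V(B/4)$. Hence $H/16\le V^{\rm sep}(B)\le H/2$.*

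The improvement in order over Theorem 2.1 therefore does not depend on coarse reports being free or nested. It comes from observing several reports on the same subject.

Finally, the constant $\sigma$ also governs estimation in the model of Section 1.

**Proposition 3.9** (Estimation). *Along any sequence of budgets and schedules with $\rho\to0$ and $k/\sigma\to0$, the minimax root mean squared error for $\Delta$, over all adaptive designs and estimators, is $(1+o(1))\sigma$.*

## 4 Examples

### 4.1 Power costs

Let $c_0(h)=c_1(h)=h^{-\beta}$ for $h<1$, with $\beta>0$ and $B>1$. Then

$$J=B^{-1/(2+\beta)},\qquad k=B^{-1/\beta},\qquad \sigma=B^{-1/2}\int_k^1h^{-\beta/2}\,dh .$$

As $B\to\infty$ we obtain the following comparison.

| Cost exponent | Order of $V^{\rm one}(B)$ | $V(B)$ |
|---|---|---|
| $0<\beta<2$ | $B^{-1/(2+\beta)}$ | $\sim\dfrac{2\kappa}{2-\beta}B^{-1/2}$ |
| $\beta=2$ | $B^{-1/4}$ | $\sim\dfrac\kappa2B^{-1/2}\log B$ |
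| $\beta>2$ | $B^{-1/(2+\beta)}$ | of order $B^{-1/\beta}$ |

The middle column is Theorem 2.1. In the last column, the first row is Corollary 3.6. The second follows from Theorem 3.5, because $\sigma=(\log B)/(2\sqrt B)$, $k/\sigma\to0$ and $\rho\le2/\log B$. The third follows from Theorem 3.4, because $H\sim\frac{2\beta}{\beta-2}B^{-1/\beta}$. Repeated measurement improves the exponent for every $\beta$.

### 4.2 Brackets and verification

Suppose that in either arm a bracket of width $0.1$ costs 1, while a bracket followed by exact verification costs 100. With brackets alone, regret cannot fall below $0.05$. With verification of everyone, it is asymptotic to $10\kappa/\sqrt B$.

Here $\int_0^1\sqrt{c_t}=0.9+1=1.9$, so $V(B)\sim1.9\kappa/\sqrt B$. In the limit, the design (3.13) verifies one subject in 91 and spends about 53% of the budget on those subjects. Verifying everyone requires about 27.7 times the budget to reach the same small regret.

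## Conclusion

When interval reports can be refined at a known cost, the effective width determines minimax regret within a factor of four at every budget. When $\rho$ vanishes, its two components $k$ and $\sigma$ determine the exact first-order value. The design that attains this value uses a whole range of widths and does not adapt to the data.

We have not determined the exact value at a general finite budget, nor the leading constant for power costs with $\beta>2$, where $\rho$ does not vanish. The leading constant under separate billing also remains open, as does the problem in which the budget need hold only in expectation.

## A Proofs

We use two standard facts about laws with densities $f_+$ and $f_-$. The error probabilities of any test sum to at least $\int\min\{f_+,f_-\}=1-\mathrm{TV}$. Also, $\mathrm{TV}^2\le1-(\int\sqrt{f_+f_-})^2$, where the integral is called the affinity.

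We also need a bound for truncated linear rules. Suppose that $|\mathbb ET-\Delta|\le b$ and $r>0$. Choosing treatment 1 with probability $[1/2+T/(2r)]_0^1$ gives

$$R\le\frac{(r+b)^2+\operatorname{Var}T}{8r}. \tag{A.1}$$

Indeed, for $\Delta\ge0$ the conditional probability of choosing treatment 0 is at most $(r-T)_+/(2r)$, and $\Delta(r-T)_+\le(\Delta+r-T)^2/4$. Taking expectations gives (A.1). The case $\Delta<0$ is symmetric.

### A.1 One report per subject

**Proof of Theorem 2.1.** The set defining $J$ contains 1. Monotonicity and right-continuity show that its minimum exists, and the bound $\underline c$ gives $J>0$.

The upper bound is trivial if $J=1$. Otherwise take $n=\lfloor J^{-2}\rfloor\ge1/(2J^2)$ subjects, assign them by fair coins, and request width $J$. The cost is at most $B$. The statistic

$$T=\frac1n\sum_i(2t_i-1)(L_i+U_i-1)$$

has as its mean the difference of the expected report midpoints. Its bias is thus at most $J$, and its variance is at most $1/n\le2J^2$. With $r=2J$, (A.1) gives regret at most $11J/16$.

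For the lower bound, note that $\max_tc_t(h)>Bh^2$ for all $h<J$. Letting $h\uparrow J$ and using monotonicity, we find an arm with $c_t(J/2)\ge BJ^2$. In the other arm let the outcome be $1/2$, reported exactly at all widths below one.

Put $e=J/(8\pi)$, and let $X-1/2$ have density $f(x)=4\cos^2(2\pi x)$ on $[-1/4,1/4]$. In the selected arm consider the two states $Y=X\pm e$, with reports

$$Z(h)=[X-e,X+e]\quad(2e\le h<1),\qquad Z(h)=\{Y\}\quad(h<2e).$$

Both satisfy (1.1), and their treatment effects are $e$ and $-e$ in some order.

Reports requested at widths $h\ge2e$ have the same law in both states. Since $2e<J/2$, at most $n=\lfloor J^{-2}\rfloor$ finer reports can be bought in this arm. Each subject is used once, so the whole procedure can be simulated from $n$ independent copies of $Y$ and state-independent randomization.

The affinity of the two laws of $Y$ is

$$1-\tfrac12\big\|\sqrt{f(\cdot-e)}-\sqrt{f(\cdot+e)}\big\|_2^2\ \ge\ 1-2e^2\big\|(\sqrt f)'\big\|_2^2=1-8\pi^2e^2 .$$

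For $n$ copies it follows that $\mathrm{TV}^2\le16\pi^2e^2n\le1/4$. The average error probability is at least $1/4$, so maximal regret is at least $e/4=J/(32\pi)>J/101$. □

### A.2 Ladder designs

**Proof of Lemma 3.1.** Write $F(w)=\sup_{h\ge w}\{U(h)-h\}$. Since $U$ is nondecreasing, the supremum can be restricted to rational $h\in[w,1]$. Thus $F(w)$ is a measurable function of the reports revealed at width $w$. Clearly $F(1)=0$.

For $h\ge w$ we have $U(h)-h\le L(h)\le L(w)$, so $F(w)\le L(w)$. Taking $h=w$ gives $U(w)\le F(w)+w$. This proves the first inclusion.

For $h\in[w,w']$ we have $U(h)-h\le U(w')-w\le F(w')+w'-w$. Hence

$$0\le F(w)-F(w')\le w'-w .$$

This is equivalent to the bound on $|M(w)-M(w')|$. Setting $w'=1$ gives the second inclusion. □

**Construction of (3.2).** By right-continuity, $\nu_t(u)=\min\{h:g_t(h)\le u\}$. Let $\bar\nu_t(u)$ be the measure of $\{g_t\ge u\}$. For $u=G(x)$ we have $\nu(u)\le x\le\bar\nu_0(u)+\bar\nu_1(u)$. Set

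$$w_t(x)=(1-z)\nu_t(u)+z\bar\nu_t(u),$$

with $z\in[0,1]$ chosen so that $w_0(x)+w_1(x)=x$. Then $g_t(w_t(x))\le u$. On a set where $G$ is constant, $z$ increases with $x$. If $G(x)>G(x')$, then $w_t(x)\le\bar\nu_t(G(x))\le\nu_t(G(x'))\le w_t(x')$. So both functions are nondecreasing. □

**Proof of Lemma 3.2.** The cost bound follows from (3.2). The votes are independent and bounded by one, which gives the variance bound.

Let $m_t(w)$ be the mean of $M(w)$ in arm $t$. By (3.3),

$$\tfrac12\ell_i\,\mathbb E\xi_i=\sum_t(2t-1)\big[m_t(w_t(x_{i-1}))-m_t(w_t(x_i))\big].$$

The sum over $i$ telescopes. Since $w_t(2)=1$ and $m_t(1)=1/2$,

$$\mathbb ET=m_1(w_1(x_0))-m_0(w_0(x_0)). \tag{A.2}$$

Lemma 3.1 gives $|m_t(w)-\mu_t|\le w/2$, so the bias is at most $x_0/2$. □

### A.3 Least favorable states

**Proof of Lemma 3.3.** *Part (i).* By (3.5), the first $j$ signs have density $1+\theta b_{t,j}D_j$ under $s_\theta$ relative to $s_0$. Each sign has mean zero under $s_0$, so $\mathbb E_\theta D_j=\theta b_{t,j}$. Hence $\Delta_m=\frac1{2m}\sum_{t,j}b_{t,j}$. The sums over $j$ are lower Riemann sums of bounded monotone functions, which proves convergence.

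*Part (ii).* Condition on the procedure's randomization, and split each measurement into steps that reveal one sign. There are at most $mB/\underline c$ such steps. The signs already seen determine whether there is another step and which subject it concerns.

Give a subject in arm $t$ the *score* $b_{t,j}D_j$ when $j$ signs have been revealed, and score zero before any have been revealed. By independence across subjects, a step that changes a score from $S$ to $S'$ multiplies the likelihood ratio by $(1+\theta S')/(1+\theta S)$. These factors telescope for each subject. This gives the product in (3.6), with $S_i$ the final score of subject $i$.

Every final width $h_i$ is affordable, so $|S_i|\le\gamma_{t_i}(h_i)=\min\{\tau,ag_{t_i}(h_i)\}$. The budget constraint gives $\sum_iS_i^2\le a^2$.

*Part (iii).* We have $\Lambda_1\Lambda_{-1}=\prod_i(1-S_i^2)\ge1-a^2$. The affinity between the observations under $s_1$ and $s_{-1}$ is therefore at least $\sqrt{1-a^2}$. Thus $\mathrm{TV}\le a$, which proves the first bound.

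For the second bound we use Lindeberg's replacement method. Let $\zeta$ be standard normal and define

$$f(x,v)=\mathbb E\exp\big(-|x+\sqrt v\,\zeta|\big).$$

This function satisfies

$$|\partial_x^3f(x,v)|\le\frac{\sqrt2}v,\qquad f(x,v)\le e^{v/2-|x|},\qquad f(0,v)=2e^{v/2}\Phi(-\sqrt v). \tag{A.3}$$

For the first relation, put $\psi(x)=e^{-|x|}$. Then $\partial_x^3f=v^{-1}\mathbb E[\psi'(x+\sqrt v\zeta)(\zeta^2-1)]$ and $|\psi'|\le1$. The second follows from $e^{-|y|}\le e^{\pm y}$, and the third is a direct integration.

At each step let $W$ be the sum of the current scores and $A$ the sum of their squares. Put $v_0=a^2+\tau^{2/3}$ and $v=v_0-A$. Since $A$ is nondecreasing and ends at or below $a^2$, we always have $v\ge\tau^{2/3}$.

Consider a step that changes a score from $S$ to $S'$. The increment $q=(S')^2-S^2\le\tau^2$ of $A$ is known before the step. Under $s_0$, the increment $S'-S$ of $W$ has conditional mean zero, conditional variance $q$, and conditional third absolute moment at most $2\tau q$. The variable $\sqrt q\,\zeta$ has the same three properties. Moreover, $f(x,v)=\mathbb Ef(x+\sqrt q\,\zeta,v-q)$. Taylor expansion of $f(\cdot,v-q)$ and (A.3) therefore give

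$$\mathbb E_0\big[f(W+S'-S,\,v-q)\mid\text{past}\big]\ \ge\ f(W,v)-\frac{\sqrt2}{6\tau^{2/3}}\,4\tau q\ \ge\ f(W,v)-\tau^{1/3}q .$$

The number of steps is bounded, and the increments $q$ sum to at most $a^2\le1$. The terminal values thus satisfy

$$\mathbb E_0f(W,v)\ge f(0,v_0)-\tau^{1/3}. \tag{A.4}$$

For $|x|\le1/2$ we have $\log(1+x)\ge x-x^2/2-|x|^3$. Since $\sum_i|S_i|^3\le\tau$, (3.6) and (A.3) yield

$$\min\{\Lambda_1,\Lambda_{-1}\}\ge e^{-\tau-A/2-|W|}\ge e^{-\tau-v_0/2}f(W,v).$$

Take expectations and use (A.4), (A.3) and $\sqrt{v_0}\le a+\tau^{1/3}$. This gives

$$2p\ \ge\ 2\Phi(-\sqrt{v_0})-\tau-\tau^{1/3}\ \ge\ 2\Phi(-a)-3\tau^{1/3}.\qquad\square$$

The average regret under $s_1$ and $s_{-1}$ is $\Delta_mp$. Letting $m\to\infty$, we obtain for $0<a\le1$

$$V(B)\ge\Delta_*\max\Big\{\frac{1-a}2,\ \Phi(-a)-2\tau^{1/3}\Big\}. \tag{A.5}$$

Also, $\min\{\tau,y\}\ge y-y^2/(4\tau)$ for $y\ge0$. Hence, for every $a>0$,

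$$\Delta_*\ge k+a\sigma-\frac{a^2\rho H}{8\tau}. \tag{A.6}$$

### A.4 Minimax regret at every budget

**Proof of Theorem 3.4.** *Lower bound.* Take $a=\tau=1/2$. Since $g_t\le1$ at affordable widths, $\Delta_*=k+\sigma/2\ge H/4$. Then (A.5) gives $V(B)\ge H/16$.

*Construction of the ladder.* On $[0,2)$ we have $G\ge\sqrt{\underline c/B}$. The average of $\min\{1,G\}$ over $[0,uH]$ is therefore bounded away from zero. It is also continuous in $u$ and at most one, so it equals $u$ for some $u\in(0,1]$. For this $u$,

$$\int_{x_0}^2\min\{1,G\}=H(1-u^2). \tag{A.7}$$

If $u=1$, (A.7) forces $x_0=H=2$. The ladder is then empty, $T=0$, and the rule has maximal regret $1/2=H/4$.

Suppose that $u<1$. By monotonicity, $G\le u$ on $[x_0,2]$, so the minimum in (A.7) can be dropped. The lower bound on $G$ makes the ladder finite. Write $G_i=G(x_i)$.

*Cost.* We claim that $HG_i\le\ell_i$ for $1\le i\le n-1$. None of these rungs is truncated at 2. For $i=1$, we have $\ell_1=H\sqrt{1-u^2}$, and (A.7) gives $\ell_1G_1\le H(1-u^2)$. Thus $G_1\le\ell_1/H$. For $i\ge2$, we have $\ell_i=HG_{i-1}\ge HG_i$. It follows that

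$$\sum_{i=1}^{n-1}G_i^2\le\frac1H\sum_{i=1}^{n-1}\ell_iG_i\le\frac1H\int_{x_0}^2G=1-u^2 .$$

Together with $G_0^2\le u^2$, this shows that the cost is at most $B$.

*Regret.* The same estimate gives $\sum_i\ell_i^2\le2H^2(1-u^2)$. By Lemma 3.2, the bias of $T$ is at most $uH/2$ and its variance is at most $H^2(1-u^2)/2$. With $r=H/2$, (A.1) yields

$$R\le\frac H{16}\big[(1+u)^2+2(1-u^2)\big]=\frac H{16}\big[4-(1-u)^2\big]\le\frac H4 .$$

*Sharpness.* If $c_t\equiv\infty$ on $[0,1)$, no data are available. Then $H=2$ and $V(B)=1/2=H/4$.

If $c_t\equiv B$ on $[0,1)$, then again $H=2$, and one exact observation is affordable. Assign it by a fair coin. Choose the sampled treatment with probability $Y$ and the other treatment otherwise. Then $\pi_\delta=(1+\Delta)/2$, and regret is $|\Delta|(1-|\Delta|)/2\le1/8=H/16$. □

### A.5 The exact first-order value

We use the nonuniform Berry–Esseen inequality (Bikelis, 1966; Chen and Shao, 2001). It states that there is an absolute constant $C_0$ such that independent centered variables $X_i$ with total variance one satisfy

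$$\Big|\mathbb P\Big(\sum_iX_i\le y\Big)-\Phi(y)\Big|\le\frac{C_0\sum_i\mathbb E|X_i|^3}{(1+|y|)^3}\qquad\text{for all }y. \tag{A.8}$$

An independent normal summand may be omitted from the sum of third moments. To see this, split it into an increasing number of identically distributed parts.

**Proof of Theorem 3.5.** Put $\varepsilon=\rho^{1/4}$. If $\rho=0$, nothing is affordable and $V(B)=\Psi(1,0)=1/2$. In general $\Psi(k,\sigma)\le k/2+\kappa\sigma\le H/4$, so Theorem 3.4 settles the case $\varepsilon>1/4$. Assume from now on that $0<\varepsilon\le1/4$.

*Lower bound.* Take $\tau=\varepsilon^3$ in (A.5) and (A.6). For $0<a\le1$ we have $k+a\sigma\le H/2$, and so

$$V(B)\ge\Big(k+a\sigma-\frac{\varepsilon H}8\Big)\big[\Phi(-a)-2\varepsilon\big]_+\ge(k+a\sigma)\Phi(-a)-2\varepsilon H .$$

For $a\ge1$ we have $\Phi(-a)\le a\Phi'(a)$, so $(k+a\sigma)\Phi(-a)$ is decreasing there. Its supremum over $(0,1]$ is therefore $\Psi(k,\sigma)$.

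*Cost of the procedure.* Write $G_i=G(x_i)$ for the ladder (3.13). Then $G_0\le\varepsilon^{3/2}$. Markov's inequality, applied to $g_t^2$ over the affordable widths, gives

$$2k\le x_0\le2k+\frac{\rho H}{\varepsilon^3}=2k+\varepsilon H. \tag{A.9}$$

For $1\le i\le n-1$ we have $\ell_i=\lambda G_{i-1}\ge\lambda G_i$. Hence

$$\sum_{i=0}^{n-1}G_i^2\le\varepsilon^3+\frac1\lambda\int_{x_0}^2G\le\varepsilon^3+\frac{2\sigma}\lambda\le1-\varepsilon. \tag{A.10}$$

It follows that $\sum_i\ell_i^2\le\lambda^2$ and that every $\ell_i$ is at most $\lambda\varepsilon^{3/2}$.

The sum $\sum_iN_iG_{i-1}^2$ has mean at most $1-\varepsilon$ and variance at most $\varepsilon^3$. By Chebyshev's inequality it exceeds one with probability at most $\varepsilon$. Both branches of step 2 respect the budget, and the fallback branch contributes at most $\varepsilon H/4$ to regret. The contribution of the other branch is at most the regret from carrying out steps 3 and 4 for every realization of the $N_i$. We bound this last quantity.

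*Distribution of the statistic.* The compound Poisson variable $\eta_i$ has mean $\mathbb E\xi_i$. Since $\xi_i^2=1$, its second and fourth cumulants equal one. Its fourth central moment is then 4, and its third absolute central moment is at most 2 by Cauchy–Schwarz.

Put $k'=x_0/2$ and $\sigma'=\lambda/2$, so that $\omega=\max\{\sigma',k'\sqrt{2/\pi}\}$. By Lemma 3.2, $|\mathbb ET-\Delta|\le k'$. In every state $\operatorname{Var}T=\frac14\sum_i\ell_i^2\le\omega^2$, so the variance after adding noise is exactly $\omega^2$. The third absolute central moments of the summands of $T$ add up to at most

$$\tfrac14\sum_i\ell_i^3\le\lambda\varepsilon^{3/2}\omega^2\le2\varepsilon^{3/2}\omega^3 .$$

*Regret.* By symmetry suppose that $\Delta>0$, and put $y=\mathbb ET/\omega$. Then $0<\Delta\le k'+\omega y$, and (A.8) bounds regret by

$$(k'+\omega y)\Phi(-y)+2C_0\varepsilon^{3/2}(k'+\omega). \tag{A.11}$$

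The first term is log-concave in $y$ where it is positive. Its derivative at zero is $\omega/2-k'/\sqrt{2\pi}\ge0$, so it is maximized at some $y\ge0$. If $\omega=\sigma'$, the maximum is $\Psi(k',\sigma')$. Otherwise the derivative at zero vanishes, and the maximum is $k'/2\le\Psi(k',\sigma')$.

Finally, $0\le k'-k\le\varepsilon H/2$ and $0\le\sigma'-\sigma\le2\varepsilon H$. Thus

$$\Psi(k',\sigma')\le\Psi(k,\sigma)+\frac{k'-k}2+\kappa(\sigma'-\sigma)\le\Psi(k,\sigma)+\varepsilon H .$$

Since $k'+\omega\le2H$, (A.11) gives the upper bound in (3.12). The statement about ratios follows from $V(B)\ge H/16$. □

**Proof of Corollary 3.6.** By monotone convergence,

$$\sqrt B\,H=\sum_t\int_0^1\min\{\sqrt B,\sqrt{c_t}\}\ \longrightarrow\ \sum_t\int_0^1\sqrt{c_t}>0 .$$

If the limit is infinite, apply Theorem 3.4. If it is finite, dominated convergence gives

$$2\sqrt B\,k\le\sum_t\int_{\{c_t>B\}}\sqrt{c_t}\to0,\qquad \sqrt B\,\rho H=\sum_t\int_{\{c_t\le B\}}\sqrt{c_t}\,g_t\to0 .$$

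Thus $\rho\to0$ and $\sqrt B\,\sigma\to\frac12\sum_t\int_0^1\sqrt{c_t}$. Now use Theorem 3.5 and $\kappa\sigma\le\Psi(k,\sigma)\le\kappa\sigma+k/2$. □

### A.6 Noncoverage, separate billing and estimation

**Proof of Theorem 3.7.** Write $\widetilde H=H+2\bar\alpha$ and $\widetilde\rho=\rho H/\widetilde H$.

*Upper bounds.* Lemma 3.1 does not use coverage. It gives $|Y-M(w)|\le w/2$ when the record covers $Y$, and $|Y-M(w)|\le1-w/2$ always. Hence

$$|m_t(w)-\mu_t|\le\frac w2+\alpha_t(1-w).$$

Both ladders have $G(x_0)\le1$, so $w_t(x_0)\ge\underline h_t$. By (A.2), the bias bound becomes $x_0/2+\bar\alpha$. The cost and variance calculations are unaffected.

For (3.9), keep the ladder (3.8) and take $r=\widetilde H/2$ in (A.1). The numerator is at most

$$\Big(\frac{(1+u)H}2+2\bar\alpha\Big)^2+\frac{H^2(1-u^2)}2\le(H+2\bar\alpha)^2,$$

so regret is at most $\widetilde H/4$.

For (3.12), repeat the proof in A.5 with $\varepsilon=\widetilde\rho^{1/4}$, $k'=x_0/2+\bar\alpha$ and $\omega=\max\{\sigma',k'\sqrt{2/\pi}\}$. Use the rule just obtained as the fallback. Since $\widetilde\rho\widetilde H=\rho H$, (A.9) gives $0\le k'-(k+\bar\alpha)\le\varepsilon\widetilde H/2$. The remaining estimates hold with $\widetilde H$ in place of $H$.

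*Lower bounds.* Modify $s_1$ and $s_{-1}$ as follows. With probability $1-2\alpha_t$, a subject is generated as before. With probability $\alpha_t$ each, the record is $Z(h)=[0,h]$ for all $h$, or $Z(h)=[1-h,1]$ for all $h$. Subjects of these two new types have $Y=1$ in the better arm and $Y=0$ in the worse arm. Coverage then fails with probability $\alpha_t$.

The types have the same distribution in both states. Conditional on all types, subjects of the new types carry no information and can be given score zero. So (3.7) still holds. The limiting absolute treatment effect is

$$\sum_t\Big[\alpha_t+\frac{1-2\alpha_t}2\int_0^1\gamma_t\Big]=\Delta_*+\sum_t\alpha_t\int_{\underline h_t}^1(1-\gamma_t)\ \ge\ \Delta_*+(1-\tau)\bar\alpha .$$

For $a=\tau=1/2$ this is at least $\widetilde H/4$, which gives regret at least $\widetilde H/16$. For $\tau=\varepsilon^3$ and $a\le1$, (A.6) shows that it is at least $k+\bar\alpha+a\sigma-\varepsilon\widetilde H$. The lower bound in (3.12) follows as in A.5. □

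**Proof of Proposition 3.8.** On nested records, a separately billed procedure can be simulated in the model of Section 1 at no greater cost. Hence $V(B)\le V^{\rm sep}(B)$.

Conversely, let $h_{t,j}=\min\{h:c_t(h)\le2^j\}$ for integer $j$. For $h<1$ with finite cost, put $j(h)=\lceil\log_2c_t(h)\rceil$ and

$$Z'(h)=\bigcap_{j\le j(h)}Z(h_{t,j}).$$

Only finitely many terms have $h_{t,j}<1$. Set $Z'(1)=[0,1]$, and set $Z'(h)=\{Y\}$ where the cost is infinite. Since $h_{t,j(h)}\le h$, the record $Z'$ satisfies (1.1).

Revealing $Z'$ down to width $h$, in one or several stages, costs at most $\sum_{j\le j(h)}2^j\le4c_t(h)$ under separate billing. Any procedure of Section 1 with budget $B/4$ can therefore be run on $Z'$ with budget $B$. Outcomes are unchanged, so $V^{\rm sep}(B)\le V(B/4)$. Dividing the budget by four at most doubles $H$, and Theorem 3.4 gives the final claim. □

**Proof of Proposition 3.9.** Note that $H/\sigma\to2$. For the upper bound, place one subject on each rung of (3.13). This respects the budget by (A.10). By Lemma 3.2 and (A.9), $T$ has bias at most $k+\varepsilon H/2=o(\sigma)$ and standard deviation at most $\sigma/(1-2\varepsilon)$.

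For the lower bound, fix $a>0$ and use the states $s_\theta$ with $\tau=\sqrt\rho$. Given the procedure's randomization, there are finitely many possible observation histories. By (3.6), the Fisher information is

$$I(\theta)=-\mathbb E_\theta\,\partial_\theta^2\log\Lambda_\theta=\mathbb E_\theta\sum_i\frac{S_i^2}{(1+\theta S_i)^2}\le\frac{a^2}{(1-\tau)^2}.$$

For a smooth prior density vanishing at the endpoints, the van Trees inequality bounds the Bayes squared error for $\theta$ below by $(\mathbb EI(\theta)+I_{\rm prior})^{-1}$ (Gill and Levit, 1995). The density $\cos^2(\pi\theta/2)$ on $[-1,1]$ has Fisher information $I_{\rm prior}=\pi^2$.

Since $\Delta(s_\theta)=\theta\Delta_m$, letting $m\to\infty$ and using (A.6) shows that the minimax mean squared error is at least

$$\frac{\Delta_*^2}{a^2(1-\tau)^{-2}+\pi^2}\ \ge\ (1-o(1))\,\frac{a^2}{a^2+\pi^2}\,\sigma^2 .$$

As $a$ is arbitrary, the result follows. □
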